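\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bG}{\bar{G}}
\newcommand{\hG}{\hat{G}}

\title{Learning Mixture Priors in Hierarchical Bayesian Bandits\\ from Short Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hierarchical Bayesian bandit, an agent uses past tasks to learn the prior from which new tasks are drawn. We study priors that are unknown mixtures of $M$ Gaussians in $\R^d$ with a common, well-conditioned covariance. The components need not be separated, and tasks can have far fewer than $d$ rounds. In linear bandits on the unit ball, with reward noise at most comparable to the width of a component, we show that tasks of length $O(M^\gamma)$, for any fixed $\gamma>0$, suffice to learn the entire prior in total variation from polynomially many tasks. This gives near-Bayes-optimal policies at every horizon. Tasks of length four suffice if their number is quasi-polynomial. In both linear and multi-armed bandits, polynomially many tasks of any length $n\ge4$ suffice to learn a near-Bayes-optimal $n$-round policy. The proofs rest on a dimension-free quantitative Cram\'er--Wold inequality for Gaussian mixtures. Our bounds require a known covariance, and we prove that no polynomial bound holds when it is known only up to a factor of two.
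\end{abstract}

\section{INTRODUCTION}

In a \emph{stochastic bandit}, an agent repeatedly chooses an action and observes a noisy reward. It must spend some rounds finding out which actions are good. A prior over the reward parameters reduces this cost, and when many similar tasks are available, the prior can be learned from them. \citet{hong22hier} formalized this as a \emph{hierarchical Bayesian bandit}. In the model that they analyze, task parameters are drawn from $\cN(\mu_*,\Sigma_0)$, where $\Sigma_0$ is known and $\mu_*$ is learned.

A single Gaussian describes a population with one type of task. The applications that motivate hierarchical models, such as collaborative filtering, have many types. The natural prior is then a Gaussian mixture, and \citet{hong22mix} showed how to exploit one that is given in advance. It is much less clear whether such a prior can be learned from bandit feedback. A task with $n$ rounds reveals $n$ noisy projections of its parameter. If $n$ is small and the types overlap, we can neither estimate the parameter nor tell which type produced it. Even without any variation within types, the best published bound that we know of is exponential in $\min\{M,n\}$ for $M$ types \citep{kwon22tractable}.

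We study how many tasks are needed, and how long they must be. We assume neither separated types nor a lower bound on their probabilities. With the relevant condition numbers held constant, our results are as follows.
\begin{enumerate}
\item \emph{Short tasks reveal the entire prior.} In a linear bandit on the unit ball, polynomially many tasks of length $O(M^\gamma)$ determine the prior in total variation, for any fixed $\gamma>0$. The length depends on neither the dimension nor the accuracy. Quasi-polynomially many tasks of length four also suffice (Theorem~\ref{thm:prior}).
\item \emph{Bayes-optimal exploration is learnable at every task length.} For every $n\ge4$, polynomially many tasks of length $n$ determine the behavior of all adaptive $n$-round policies. This also holds in multi-armed bandits, where short tasks may not identify the prior (Theorem~\ref{thm:policy}).
\item \emph{A known covariance and adaptivity are both necessary.} Without either one, learning the prior takes $\Omega((d/n)^{(M-1)/2})$ tasks for fixed $M$ (Theorem~\ref{thm:lower}).
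\end{enumerate}
These results concern the number of tasks. Our algorithm is not computationally efficient, and we do not optimize the exponents.

Section~\ref{sec:setting} defines the problem and Section~\ref{sec:algorithm} gives the algorithm. Section~\ref{sec:models} describes the Gaussian structure that it uses. Section~\ref{sec:ideas} presents the two main tools, and Section~\ref{sec:bounds} states the upper and lower bounds. Section~\ref{sec:related} discusses earlier work. Longer proofs are in the appendix.

\section{SETTING}
\label{sec:setting}

For a measure $\nu$ and a function $f$, we write $\nu(f)=\int f\,d\nu$, and $f\nu$ is the measure with density $f$ with respect to $\nu$. The total absolute mass of $\nu$ is $\|\nu\|_1$. The Euclidean norm is $|\cdot|$. The largest and smallest eigenvalues of $\Sigma_0$ are $\lambda_1$ and $\lambda_d$. The letters $C$ and $c$ denote positive constants that can change from line to line. They are universal unless we say otherwise.

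The agent faces a sequence of tasks, each with $n$ rounds. The action set $\cA$ is a compact subset of the unit ball in $\R^d$. Task $s$ is generated independently of the others as
\begin{align*}
\mu_s &\sim G_*\,,\\
\theta_s\mid\mu_s &\sim \cN(\mu_s,\Sigma_0)\,,\\
Y_{s,t}\mid A_{s,t},\theta_s &\sim \cN(A_{s,t}\T\theta_s,\,1)\,, \qquad t=1,\dots,n\,.
\end{align*}
The agent chooses $A_{s,t}\in\cA$ and observes only $Y_{s,t}$. Unit reward noise is a choice of scale. The \emph{hyper-parameter} $G_*$ is an unknown element of $\cG_M$, the set of distributions with at most $M$ atoms in $\Theta=\{\mu:|\mu|\le B\}$, where $B\ge1$. The agent knows $M$, $B$, and $\Sigma_0$. The \emph{task prior} induced by $G$ is $P_G=G*\cN(0,\Sigma_0)$. For $M=1$, this is the task prior of \citet{hong22hier}.

A \emph{test} consists of a randomized policy for one task and a statistic in $[-1,1]$, computed from the trajectory and the random choices of the policy. We identify the test with the function $g(\mu)=\E[\text{statistic}\mid\mu_s=\mu]$. Running it on a new task gives an unbiased estimate of $G_*(g)$. Let $\cT_n$ be the set of $n$-round tests and
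\[
\Delta_n(G,G')=\sup_{g\in\cT_n}|G(g)-G'(g)|\,.
\]
This is the largest $L^1$ distance between the trajectory laws of an $n$-round policy under the two priors. It is nondecreasing in $n$ and at most $\|P_G-P_{G'}\|_1$.

A small distance yields a good policy. Let $S=B+\sqrt{d\lambda_1}+1$. The total reward of any $h$-round policy has $L^2$ norm at most $hS$. By the Cauchy--Schwarz inequality, its expectations under $P_G$ and $P_{G'}$ differ by at most $hS\sqrt{2\Delta_h(G,G')}$. Hence the Bayes-optimal $h$-round policy for $P_{\hG}$, when run on tasks from $P_{G_*}$, has Bayes regret at most
\begin{equation}
\label{eq:value}
\mathcal{BR}_*(h)+3hS\sqrt{\Delta_h(\hG,G_*)}\,,
\end{equation}
where $\mathcal{BR}_*(h)$ is the smallest Bayes regret of any agent that knows $G_*$. We therefore have two goals. The first is to make $\Delta_n(\hG,G_*)$ small. The second, stronger one is to make $\|P_{\hG}-P_{G_*}\|_1$ small, which controls \eqref{eq:value} for all $h$.

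\section{ALGORITHM}
\label{sec:algorithm}

Algorithm~\ref{alg:main} keeps a uniform distribution over a finite set of candidate hyper-parameters, and checks their average $\bG$ against new tasks. There are far too many adaptive policies to check them all. Instead it runs a short list $\cW(\bG)$ of \emph{witness tests}, constructed in Lemma~\ref{lem:witness}. If $\bG$ passes them within a tolerance $\delta$, then it is accurate for every policy. If it fails one, then a noticeable fraction of the candidates is eliminated.

\begin{algorithm}[h]
\caption{Learning the prior with witness tests.}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Tolerance $\delta$, batch size $m_0$, a $\delta/4$-net $\cC_0$ of $\cG_M$ in $\Delta_n$
\State $\cC\gets\cC_0$
\Loop
\State $\bG\gets|\cC|^{-1}\sum_{G\in\cC}G$
\State Run each $g\in\cW(\bG)$ on $m_0$ new tasks, and let $\hat g$ be its average statistic
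\If{$|\bG(g)-\hat g|\le3\delta/4$ for all $g\in\cW(\bG)$}
\State \Return the $\hG\in\cC_0$ that minimizes $\Delta_n(\hG,\bG)$
\EndIf
\State $\cC\gets\{G\in\cC:|G(g)-\hat g|\le\delta/2\text{ for all }g\in\cW(\bG)\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{HIERARCHICAL GAUSSIAN BANDITS}
\label{sec:models}

We call the bandit \emph{multi-armed} if $\cA$ is the standard basis, and \emph{linear on the ball} if $\cA$ is the unit ball. Our analysis covers two cases, each with its own condition number $\kappa$.
\begin{description}
\item[Case 1.] The bandit is multi-armed or linear on the ball, $\Sigma_0\succ0$, and $\kappa=\lambda_1/\lambda_d$.
\item[Case 2.] The action set and $\Sigma_0\succeq0$ are arbitrary, and $\kappa=1+n\lambda_1$.
\end{description}
In particular, $\kappa=1$ in the multi-armed Gaussian bandit with $\Sigma_0=\sigma_0^2I$, for every $\sigma_0$.

Our witness tests measure products $u(\mu)u'(\mu)$. Running two tests in one task does not measure their product, because both depend on the same deviation $\theta_s-\mu_s$. We therefore work with a noisier \emph{auxiliary bandit}, of which one task can supply several independent copies.

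The auxiliary bandit with mean $\mu$ has a hidden parameter $\theta'\sim\cN(\mu,\tau^2I)$, reward noise variance $\bar\sigma^2$, and actions $\cA^\circ=\{xa:x\in[0,1],\,a\in\cA\}$. We set
\begin{align*}
\text{Case 1:}\quad&\tau^2=4\lambda_1\,,&&\bar\sigma^2=1\,,&&p=\lceil4\lambda_1/\lambda_d\rceil\,;\\
\text{Case 2:}\quad&\tau^2=0\,,&&\bar\sigma^2=2+n\lambda_1\,,&&p=\lceil\bar\sigma^2\rceil\,.
\end{align*}
Let $n\ge4$ and $k=\lfloor n/2\rfloor-1$, so that $2k+2\le n\le5k$.

We split each auxiliary round into $H$ \emph{steps} with the same action, each with noise variance $H\bar\sigma^2$. A round and its $H$ steps can be simulated from each other, because the average of the steps is a sufficient statistic. For $0\le h\le kH$, let $\cF_h$ be the set of $h$-step tests of the auxiliary bandit in which the action changes only when the number of remaining steps is a multiple of $H$. Each $\cF_h$ contains the constants in $[-1,1]$, and $\cF_0$ contains nothing else. Let $\varphi$ be the standard normal density.

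\begin{lemma}[Simulation]
\label{lem:simulation}
Let $L=5p\le25\kappa$.
\begin{enumerate}
\item[(a)] Every $u\in\cF_{h+1}$ is an average of tests in $\cF_{h+1}$ of the form
\[
\mu\mapsto\int\varphi(y-w\T\mu)\,u_y(\mu)\,dy\,,\qquad u_y\in\cF_h\,,\quad|w|\le H^{-1/2}\,,
\]
where $\int\varphi(y-w\T\mu)f(y)\,dy$ belongs to $\cF_1$ whenever $|f|\le1$.
\item[(b)] If $u,u'\in\bigcup_h\cF_h$ and $v,v'\in\cF_1$, then $uu'vv'\in\cT_n$.
\item[(c)] Every $g\in\cT_n$ can be written as $g(\mu)=\Gamma_g(\mu,\dots,\mu)$, where $\Gamma_g$ has $L$ arguments and belongs to $\cF_{kH}$ as a function of any one of them, with the others fixed.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that the auxiliary bandit can be \emph{restarted}. Given any history,
\begin{equation}
\label{eq:restart}
\theta'\sim\cN(W\mu+z,\ \tau^2W)\,,\qquad W=(I+\tau^2\Lambda)^{-1}\,,
\end{equation}
where $\Lambda$ is the sum of $aa\T$ over past actions, divided by the noise variance, and $z$ depends only on the history. Since $W\succeq W^2$, this is the law of $W\theta''+z+\xi$, where $\theta''\sim\cN(\mu,\tau^2I)$ and $\xi$ is independent centered Gaussian noise. Moreover, $W\cA^\circ\subseteq\cA^\circ$. Indeed, $W$ is a symmetric contraction, it is diagonal in the multi-armed bandit, and it is the identity in Case 2. So the rest of the interaction can be simulated on a fresh auxiliary bandit by playing $Wa$ in place of $a$.

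(a) Condition on the first action $a$. After rescaling, the first observation is $y\sim\cN(w\T\mu,1)$, where $w=a/\sqrt{H\bar\sigma^2+\tau^2|a|^2}$. By restarting, the rest of the test is an element $u_y$ of $\cF_h$.

(b) The four tests use at most $2k+2\le n$ rounds. An action $xa$ is simulated by multiplying the reward of $a$ by $x$ and adding noise. It remains to obtain four independent auxiliary bandits from one task.

In Case 1, the agent draws a centered Gaussian $(\xi_1,\dots,\xi_4)$ with covariance $\tau^2I_{4d}-\one\one\T\otimes\Sigma_0\succeq0$, and adds $a\T\xi_i$ to the rewards in the $i$-th test. Given $\mu_s$, the vectors $\theta_s+\xi_i$ are independent with law $\cN(\mu_s,\tau^2I)$.

In Case 2, let the rows of $A$ be the actions. The agent adds Gaussian noise with covariance $(\bar\sigma^2-1)I-A\Sigma_0A\T\succ0$ to the rewards. It can draw this noise sequentially, because each leading block of the matrix depends only on the actions taken so far. For any fixed $A$, the modified rewards have law $\cN(A\mu_s,\bar\sigma^2I)$ given $\mu_s$. The laws under fixed action sequences determine the law under any adaptive policy, so the simulation is exact.

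(c) Play the same actions in $p$ independent auxiliary bandits and average the rewards. Since $\tau^2I/p\preceq\Sigma_0$ and $\bar\sigma^2/p\le1$, adding independent parameter and reward noise reproduces a task exactly. Split its $n$ rounds into five stages of at most $k$ rounds. At the start of each stage, redraw each hidden parameter from \eqref{eq:restart}. This does not change the law of the trajectory.

Now give each of the $5p$ pairs of a bandit and a stage its own value of $\mu$ in \eqref{eq:restart}, and let $\Gamma_g$ be the expected statistic. When all but one of these values are fixed, the agent can simulate all other pairs itself. The remaining pair is a restarted auxiliary bandit that runs for at most $k$ rounds.
\end{proof}

\section{KEY IDEAS IN THE ANALYSES}
\label{sec:ideas}

The analysis has two independent parts. The first reduces all $n$-round tests to polynomially many. The second reduces the entire prior to its low-dimensional projections.

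\subsection{Witness Tests}

The average $\bG$ can have many more than $M$ atoms. We first show that if it agrees with some $M$-atom distribution on a few products, then a whole class of tests is nearly low-dimensional under it. Let $\|\cdot\|_{\bG}$ be the norm of $L^2(\bG)$.

\begin{lemma}
\label{lem:basis}
Let $r=M+1$. For every distribution $\bG$ on $\Theta$ and every $h$, there is a set $\cB_h=\{b_i\}\subseteq\cF_h$ of size at most $r$ whose orthogonal projection $\Pi_hu=\sum_ic_i(u)b_i$ in $L^2(\bG)$ has the following properties. First, $|c_i(u)|\le2$ for all $u\in\cF_h$. Second, if some $G\in\cG_M$ satisfies $|(G-\bG)(b_ib_j)|\le\delta$ for all $i,j$, then $\|u-\Pi_hu\|_{\bG}\le2r\sqrt\delta$ for all $u\in\cF_h$.
\end{lemma}

\begin{proof}
Let $r'$ be the smaller of $r$ and the dimension of the span of $\cF_h$ in $L^2(\bG)$. Choose $r'$ elements whose Gram determinant is at least a quarter of its supremum. Let $\eta_i>0$ be the distance from $b_i$ to the span of the others. Replacing $b_i$ by $u$ multiplies the determinant by $c_i(u)^2+\|u-\Pi_hu\|_{\bG}^2/\eta_i^2$. Therefore $|c_i(u)|\le2$ and $\|u-\Pi_hu\|_{\bG}\le2\min_i\eta_i$.

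If $r'<r$, the residual has norm zero. Otherwise, some $f=\sum_iz_ib_i$ with $\max_i|z_i|=1$ vanishes at all atoms of $G$. Then $\min_i\eta_i^2\le\bG(f^2)=(\bG-G)(f^2)\le r^2\delta$.
\end{proof}

\begin{lemma}[Witness tests]
\label{lem:witness}
Let $n\ge4$, $\eps\in(0,1)$, and $\delta=(\eps/(MdnB))^{C\kappa}$. For every distribution $\bG$ on $\Theta$, there is a list $\cW(\bG)\subseteq\cT_n$ of at most $1/\delta$ tests such that, for every $G\in\cG_M$,
\[
\max_{g\in\cW(\bG)}|G(g)-\bG(g)|\le\delta\quad\Longrightarrow\quad\Delta_n(G,\bG)\le\eps\,.
\]
\end{lemma}

The proof is in Appendix~\ref{app:witness}. The first group of witness tests measures the squared errors of the linear relations between $\cB_h$ and $\cB_{h+1}$. By Lemma~\ref{lem:simulation}(a), these errors add up over the steps and do not multiply. This yields a known set, of high probability under $G$, on which $\cF_{kH}$ is nearly $r$-dimensional.

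An actual test interleaves several auxiliary bandits adaptively, so it is not a product of auxiliary tests. We handle this by interpolating $\Gamma_g$ at $r$ anchor points, one argument at a time. Interpolation only needs the other arguments to be fixed, which is what Lemma~\ref{lem:simulation}(c) provides.

\subsection{Slicing Inequality}

By the Cram\'er--Wold theorem, a distribution is determined by its one-dimensional projections. We need a stable version for Gaussian mixtures. Let $T_\sigma f(\mu)=\E f(\mu+\sqrt\sigma Z)$ for $Z\sim\cN(0,I)$, so that $\sigma$ denotes a variance here. For a finitely supported complex measure $\nu$ on $\R^d$, define
\[
\mathrm{TV}_\sigma(\nu)=\sup_{|f|\le1}|\nu(T_\sigma f)|=\|\nu*\cN(0,\sigma I)\|_1\,.
\]
Define $\mathrm{TV}^{D}_\sigma(\nu)$ by the same supremum, restricted to functions $f$ that depend only on a projection of dimension at most $D$.

\begin{theorem}[Slicing inequality]
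\label{thm:slicing}
Let $\nu$ have at most $N$ atoms and $\|\nu\|_1\le1$. Let $\sigma>0$ and $\bar\kappa\ge1$.
\begin{enumerate}
\item[(a)] If $N\le K^q$ for integers $K\ge2$ and $q\ge0$, then for some $c=c(q,\bar\kappa)\in(0,1]$,
\[
\mathrm{TV}_{\sigma/\bar\kappa}(\nu)\le2N\,\mathrm{TV}^{qK}_\sigma(\nu)^{c}\,.
\]
\item[(b)] For some $c=c(\bar\kappa)>0$,
\[
\mathrm{TV}_{\sigma/\bar\kappa}(\nu)\le2N\,\mathrm{TV}^{1}_\sigma(\nu)^{c/\log^2(2N)}\,.
\]
\end{enumerate}
\end{theorem}

Neither bound depends on the dimension, the locations of the atoms, or their separation. The proof is in Appendix~\ref{app:slicing}. It uses two consequences of the fact that $N$ atoms give matrices of rank at most $N$. The first reduces total variation to radial functions.

\begin{lemma}
\label{lem:radial}
If $\nu$ has at most $N$ atoms $\mu_j$ and $\|\nu\|_1\le1$, then
\[
\mathrm{TV}_\sigma(\nu)^2\le N\max_j\big|\nu\big(e^{-|\mu-\mu_j|^2/(4\sigma)}\big)\big|\,.
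\]
\end{lemma}

\begin{proof}
Let $\nu_j$ be the weights and let $\psi_j$ be the square root of the density of $\cN(\mu_j,\sigma I)$. The operator $X=\sum_j\nu_j\psi_j\psi_j^*$ on $L^2(\R^d)$ has rank at most $N$. Viewing $f$ with $|f|\le1$ as a multiplication operator,
\[
|\nu(T_\sigma f)|=|\mathrm{tr}(Xf)|\le\sqrt N\,\|X\|_{\mathrm{HS}}\,.
\]
Since $\langle\psi_i,\psi_j\rangle=e^{-|\mu_i-\mu_j|^2/(8\sigma)}$, we have $\|X\|_{\mathrm{HS}}^2=\sum_{i,j}\nu_i\bar\nu_je^{-|\mu_i-\mu_j|^2/(4\sigma)}$. Now use $\sum_j|\nu_j|\le1$.
\end{proof}

The second reduces radial functions to the plane waves $e_t(\mu)=e^{it\T\mu}$, each of which depends on one projection.

\begin{lemma}
\label{lem:waves}
Let $\nu$ have at most $N$ atoms, all of norm at most $R$, and let $\|\nu\|_1\le1$. Suppose that $|\nu(e_t)|\le\delta$ for all $|t|\le t_0$. Then for every $b>0$,
\[
\big|\nu\big(e^{-b|\mu|^2}\big)\big|\le N\delta^{\omega/2}\,,\qquad\omega=\frac2\pi\arctan\frac{t_0}{2Rb}\,.
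\]
\end{lemma}

\begin{proof}
Fix a real $y$ with $|y|\le t_0/(2R)$, and define a matrix $X$ by $X_{jl}=e^{iy\mu_j\T\mu_l}\nu_l$. Then
\[
(X^2)_{jl}=\nu\big(e_{y(\mu_j+\mu_l)}\big)\,\nu_l\,.
\]
Every row of $X^2$ has absolute sum at most $\delta$, so all eigenvalues of $X$ have modulus at most $\sqrt\delta$. Hence $|\nu(e^{iy|\mu|^2})|=|\mathrm{tr}\,X|\le N\sqrt\delta$.

The entire function $F(z)=\nu(e^{-z|\mu|^2})$ is bounded by $1$ on $\mathrm{Re}\,z\ge0$. So $\log|F(b)|$ is at most the Poisson integral of $\log|F|$ over the imaginary axis. The segment $|y|\le t_0/(2R)$ has Poisson measure $\omega$, which gives $|F(b)|\le(N\sqrt\delta)^\omega$.
\end{proof}

Lemma~\ref{lem:waves} gives a constant exponent when $R=O(\sqrt{\log(1/\delta)})$. The remaining work is to remove the distant atoms without using many directions. For Theorem~\ref{thm:slicing}(a), we cut off fewer than $K$ crowded half-spaces. Every other distant half-space then contains at most $K^{q-1}$ atoms, and induction shows that its contribution is small.

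\section{SAMPLE COMPLEXITY BOUNDS}
\label{sec:bounds}

Throughout this section, $\eps,\beta\in(0,1/2)$.

\subsection{Learning the Bayes-Optimal Policy}

\begin{theorem}[Same horizon]
\label{thm:policy}
Let $n\ge4$, and let $\kappa$ be as in Case 1 or Case 2. With probability at least $1-\beta$, Algorithm~\ref{alg:main} with suitable inputs uses at most
\[
(MdnB/\eps)^{C\kappa}\log(1/\beta)
\]
tasks of length $n$ and returns $\hG\in\cG_M$ with $\Delta_n(\hG,G_*)\le\eps$.
\end{theorem}

\begin{proof}
Take $\delta$ from Lemma~\ref{lem:witness} with accuracy $\eps/3$. By conditioning on $\theta_s-\mu_s$ and Pinsker's inequality, every test in $\cT_n$ is $\sqrt n$-Lipschitz. Rounding atoms and weights therefore gives a net with $\log|\cC_0|\le CMd\log(MnB/\delta)$.

Suppose that all estimates satisfy $|\hat g-G_*(g)|\le\delta/4$. Then the net point closest to $G_*$ is never eliminated. If an iteration does not return and eliminates a fraction $x$ of the candidates, then for some $g$,
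\[
3\delta/4<|\bG(g)-\hat g|\le\delta/2+2x\,.
\]
So $x>\delta/8$, and there are at most $I=1+(8/\delta)\log|\cC_0|$ iterations. By Hoeffding's inequality, $m_0=C\delta^{-2}\log(I/(\delta\beta))$ makes all estimates in the first $I$ iterations accurate with probability at least $1-\beta$.

When the algorithm returns, $\bG$ and $G_*$ agree within $\delta$ on $\cW(\bG)$. Thus $\Delta_n(\bG,G_*)\le\eps/3$, and $\Delta_n(\hG,G_*)\le2\eps/3+\delta/4\le\eps$.
\end{proof}

Theorem~\ref{thm:policy} also bounds the Bayes regret over $m$ tasks. Run Algorithm~\ref{alg:main} with $\eps$ and $\beta$ of order $m^{-c/\kappa}$, and then play the optimal policy for $P_{\hG}$. No task has Bayes regret above $2nS$, so \eqref{eq:value} gives
\[
\mathcal{BR}(m,n)\le m\,\mathcal{BR}_*(n)+S\,(MdnB)^{C\kappa}\,m^{1-c/\kappa}\,.
\]
The first term is the exact optimum for a known prior, and the bound holds for every $G_*\in\cG_M$.

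\subsection{Learning the Entire Prior}

\begin{theorem}[All horizons]
\label{thm:prior}
Let the bandit be linear on the ball, $n\ge4$, and $\bar\kappa=(\lambda_1+1)/\lambda_d<\infty$. With probability at least $1-\beta$, Algorithm~\ref{alg:main} with suitable inputs returns $\hG\in\cG_M$ with $\|P_{\hG}-P_{G_*}\|_1\le\eps$, using the following number of tasks of length $n$.
\begin{enumerate}
\item[(a)] If $n\ge q\lceil(2M)^{1/q}\rceil$ for an integer $q\ge1$, it uses at most
\[
(MdnB/\eps)^{C(q,\bar\kappa)}\log(1/\beta)\,.
\]
\item[(b)] For any $n\ge4$, it uses at most
\[
(dnB)^{C(\bar\kappa)}\,(M/\eps)^{C(\bar\kappa)\log^2(2M)}\log(1/\beta)\,.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu=(\hG-G_*)/2$ and $\sigma=\lambda_1+1$. Let $V$ be a subspace of dimension at most $n$. By playing an orthonormal basis of $V$ and adding noise, the agent observes the projection of $\mu_s$ on $V$ with noise $\cN(0,\sigma I)$. Hence $\mathrm{TV}^n_\sigma(\nu)\le\Delta_n(\hG,G_*)$. Since $\Sigma_0\succeq\lambda_dI$, we also have $\|P_{\hG}-P_{G_*}\|_1\le2\,\mathrm{TV}_{\sigma/\bar\kappa}(\nu)$. Theorem~\ref{thm:slicing} with $N=2M$ now gives
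\[
\|P_{\hG}-P_{G_*}\|_1\le8M\,\Delta_n(\hG,G_*)^{c'}\,,
\]
where $c'=c(q,\bar\kappa)$ in (a) and $c'=c(\bar\kappa)/\log^2(4M)$ in (b). Apply Theorem~\ref{thm:policy} with accuracy $(\eps/(8M))^{1/c'}$, and note that $\kappa\le\bar\kappa$ in Case 1.
\end{proof}

The learned prior can be used in tasks of any length and with any action set in the unit ball, with the guarantee \eqref{eq:value}. Total variation is also the distance in which \citet{simchowitz21} bound the sensitivity of Thompson sampling to its prior. So their bounds apply to Thompson sampling with $P_{\hG}$.

\subsection{Necessity of the Assumptions}

For a single Gaussian, \citet{hong22hier} regard a known $\Sigma_0$ as a convenience for the analysis. For mixtures, it decides whether a polynomial bound exists. So does the ability to choose actions adaptively.

\begin{theorem}[Lower bounds]
\label{thm:lower}
For every $M\ge3$, there are constants $B,\eps,c>0$ such that the following holds in the linear bandit on the ball, for all $2\le n\le d$. Any algorithm that solves either problem below with probability at least $2/3$ on every instance needs at least
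\[
c\,(d/n)^{(M-1)/2}-1
\]
tasks of length $n$.
\begin{enumerate}
\item[(a)] Find a two-round policy whose Bayes regret is within $\eps$ of optimal, when $\Sigma_0$ is only known to satisfy $I/2\preceq\Sigma_0\preceq I$.
\item[(b)] Estimate $P_{G_*}$ within $\eps$ in $L^1$, when $\Sigma_0=I$ is known but the actions are chosen independently of all rewards.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. All instances in it have $\kappa\le2$ and $\bar\kappa\le4$. Since $M$ is an arbitrary constant, neither problem has a bound polynomial in $M$, $d$, $n$, $B$, and $1/\eps$, even when $n=d^{0.99}$.

\section{RELATED WORK}
\label{sec:related}

The closest models are those of bandit meta-learning \citep{kveton21,basu21,peleg22,hong22hier}, whose analyses focus on a single Gaussian task prior. \citet{simchowitz21} reduce meta-learning to estimating the prior in total variation, and give estimators for a Gaussian and for a product of beta distributions. Theorem~\ref{thm:prior} provides such an estimator for Gaussian mixtures. \citet{hong22mix} and \citet{zhu26} bound the regret of Thompson sampling with a known mixture prior and a known Gaussian prior, respectively.

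The closest sample complexity result is due to \citet{kwon22tractable}. They learn a near-optimal policy for a mixture of $M$ multi-armed bandits from $\mathrm{poly}(d)+\mathrm{poly}(M,n)^{\min\{M,n\}}$ tasks, using experimental design and moment matching. Their model has no variation within types, so repeated pulls of an arm are independent observations of the type. When $\Sigma_0$ is large, an arm provides essentially one such observation. Reward-mixing MDPs have the same limitation, and there the sample complexity is super-polynomial in $M$ \citep{kwon23}. We avoid this obstacle by splitting Gaussians, a device known as data fission \citep{leiner25}, and then recombining the pieces by interpolation.

With random actions and $\Sigma_0=0$, our model becomes mixed linear regression. \citet{kong20a,kong20b} trade the size of a task for the number of tasks when the components are separated. \citet{chen20} and \citet{diakonikolas20} give subexponential and quasi-polynomial algorithms with one observation per task. Unlike us, these works also bound running time. Theorem~\ref{thm:lower}(b) shows that random actions cannot give Theorem~\ref{thm:prior}. \citet{doss23} compare Gaussian mixtures through one-dimensional projections, with a bounded radius and a fixed number of components. Theorem~\ref{thm:slicing} needs neither restriction.

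Several ideas in our proofs come from elsewhere. Lemma~\ref{lem:basis} uses the maximal-volume principle \citep{goreinov01}. Propagating small bases through time is a standard approach to low-rank sequence models \citep{liu25}, and Algorithm~\ref{alg:main} follows the reduction from learning to certificates of \citet{hellerstein96}. The greedy cuts in Theorem~\ref{thm:slicing} are inspired by partial identification \citep{wigderson12}. Filtering distant atoms and complex-analytic extrapolation appear in population recovery on the hypercube \citep{moitra13,lovett15,de16}. The hard priors in Theorem~\ref{thm:lower} adapt the hidden-direction construction of \citet{diakonikolas17}, which gives computational lower bounds when whole samples are observed. Under bandit feedback, it gives statistical ones.

\section{CONCLUSIONS}

We show that hierarchical Bayesian bandits with unknown Gaussian mixture priors can be learned from polynomially many short tasks, without separation between the types. In linear bandits on the ball, tasks much shorter than both the dimension and the number of types reveal the entire prior. A known covariance and adaptive actions are necessary for this.

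Three questions remain open. We do not know whether Theorem~\ref{thm:slicing}(b) holds with a constant exponent, which would make Theorem~\ref{thm:prior} polynomial for tasks of length four. For general action sets, our exponent grows with $n\lambda_1$, and we do not know whether it must. Finally, we have no efficient way to compute the witness tests or to maintain the candidates.

\appendix

\section{Proof of Lemma~\ref{lem:witness}}
\label{app:witness}

All functions are restricted to $\Theta$. We repeatedly use \emph{spanners} \citep{awerbuch08}. Every bounded subset of a $D$-dimensional vector space contains at most $D$ elements such that each member of the subset is a linear combination of them with coefficients in $[-2,2]$. This follows by nearly maximizing a determinant.

Let $r=M+1$, $J=(d+1)(d+2)/2$, and $\zeta=B/\sqrt H$, where $H\ge B^2$ is chosen in Appendix~\ref{app:parameters}. Take $\cB_h$ and $\Pi_h$ from Lemma~\ref{lem:basis}. We construct $\cW(\bG)$ without reference to $G$. In the estimates, $G\in\cG_M$ is any distribution that agrees with $\bG$ within $\delta$ on the final list.

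\subsection{One Step}

For $|f|\le1$, the third derivative of $x\mapsto\int\varphi(y-x)f(y)\,dy$ is bounded by $\int|\varphi'''|\le\sqrt6$. Since $|w\T\mu|\le\zeta$, every element of $\cF_1$ is uniformly within $\zeta^3$ of a polynomial in $\mu$ of degree at most two. Take a spanner of these polynomials, and let $\Phi\subseteq\cF_1$ be the corresponding tests. Then $|\Phi|\le J$, and every element of $\cF_1$ is uniformly within
\[
e_0=(1+2J)\zeta^3
\]
of a linear combination of $\Phi$ with coefficients in $[-2,2]$.

For $0\le h<kH$, define
\[
\cD_h=\{b\phi:b\in\cB_h,\ \phi\in\Phi\}\cup\cB_{h+1}\,.
\]
It has at most $N_0=r(J+1)$ elements. We put all products of two elements of $\cD_h$ into $\cW(\bG)$. They belong to $\cT_n$ by Lemma~\ref{lem:simulation}(b). Lemma~\ref{lem:basis} now gives
\begin{equation}
\label{eq:residual}
\|u-\Pi_hu\|_{\bG}\le2r\sqrt\delta\,,\qquad u\in\cF_h\,,\quad1\le h\le kH\,.
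\end{equation}
For $h=0$, the residual vanishes identically.

\subsection{Auxiliary Tests}

Let $u=\int\varphi(y-w\T\mu)u_y\,dy\in\cF_{h+1}$ be as in Lemma~\ref{lem:simulation}(a). Writing $\Pi_hu_y=\sum_ic_i(u_y)b_i$, we have
\[
\int\varphi(y-w\T\mu)\,\Pi_hu_y\,dy=\sum_ib_iv_i\,,\qquad v_i=\int\varphi(y-w\T\mu)\,c_i(u_y)\,dy\in2\cF_1\,.
\]
Let $\tilde v_i$ be a combination of $\Phi$, with coefficients in $[-4,4]$, that is uniformly within $2e_0$ of $v_i$. Define $s_u=\sum_ib_i\tilde v_i-\Pi_{h+1}u$. This is a combination of $\cD_h$ whose coefficients have absolute sum at most $4N_0$. Pointwise,
\begin{equation}
\label{eq:recursion}
\Big|\,u-\Pi_{h+1}u-s_u-\int\varphi(y-w\T\mu)\,(u_y-\Pi_hu_y)\,dy\,\Big|\le2re_0\,.
\end{equation}

We have $\int\sup_{|x|\le1}\varphi(y-x)\,dy\le2$. So \eqref{eq:residual}, \eqref{eq:recursion}, and Minkowski's inequality give
\[
\|s_u\|_{\bG}\le6r\sqrt\delta+2re_0\,.
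\]
The square of $s_u$ is a combination of witness tests, so $G(s_u^2)\le\bG(s_u^2)+16N_0^2\delta$. Therefore
\begin{equation}
\label{eq:defect}
(G+\bG)(|s_u|)\le CN_0(\sqrt\delta+e_0)\,.
\end{equation}

For each $h$, take a spanner $\{s_{h,j}\}_j$ of the functions $s_u$. It has at most $N_0$ elements. Define
\[
R(\mu)=\sum_{h<kH}\Big(2re_0+2\sum_j|s_{h,j}(\mu)|\Big)\,.
\]
For fixed $\mu$, the integral in \eqref{eq:recursion} is an average of residuals at level $h$. A general element of $\cF_{h+1}$ is an average of the tests considered above, and $\Pi_{h+1}$ commutes with averages. Induction on $h$ and \eqref{eq:defect} thus give
\begin{equation}
\label{eq:envelope}
\sup_{u\in\cF_{kH}}|u(\mu)-\Pi_{kH}u(\mu)|\le R(\mu)\,,\qquad(G+\bG)(R)\le(rJ)^Cn\Big(H\sqrt\delta+\frac{B^3}{\sqrt H}\Big)\,.
\end{equation}

\subsection{Actual Tests}

For $\rho>0$, let $\Theta_\rho=\{\mu\in\Theta:R(\mu)\le\rho\}$. This set does not depend on $G$. Take a spanner of the vectors $(b(\mu))_{b\in\cB_{kH}}$ for $\mu\in\Theta_\rho$, and let the \emph{anchors} $x_i\in\Theta_\rho$ be the corresponding points. There are at most $r$ of them. By \eqref{eq:envelope}, each $\mu\in\Theta_\rho$ has coefficients $\alpha_i(\mu)\in[-2,2]$ such that
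\[
\Big|u(\mu)-\sum_i\alpha_i(\mu)u(x_i)\Big|\le(1+2r)\rho\qquad\text{for all }u\in\cF_{kH}\,.
\]
Apply this to one argument of $\Gamma_g$ at a time. The error at the $j$-th argument is multiplied by at most $(2r)^{j-1}$. So for all $g\in\cT_n$ and $\mu\in\Theta_\rho$,
\begin{equation}
\label{eq:anchors}
\Big|g(\mu)-\sum_{i_1,\dots,i_L}\alpha_{i_1}(\mu)\cdots\alpha_{i_L}(\mu)\,\Gamma_g(x_{i_1},\dots,x_{i_L})\Big|\le(1+2r)^L\rho\,.
\end{equation}

Take a spanner of the arrays $(\Gamma_g(x_{i_1},\dots,x_{i_L}))_{i_1,\dots,i_L}$ for $g\in\cT_n$. Add the corresponding tests $g_j$, at most $r^L$ of them, to $\cW(\bG)$. By \eqref{eq:anchors}, every $g\in\cT_n$ has coefficients $z_j\in[-2,2]$ such that $|g-\sum_jz_jg_j|\le A\rho$ on $\Theta_\rho$, where $A=(1+2r)^{2L}$. Outside $\Theta_\rho$, the difference is at most $1+2r^L\le A$. By Markov's inequality,
\begin{equation}
\label{eq:final}
\Delta_n(G,\bG)\le2A\Big(\delta+\rho+\frac{(G+\bG)(R)}{\rho}\Big)\,.
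\end{equation}

\subsection{Choice of Parameters}
\label{app:parameters}

Set $\rho=\eps/(6A)$. Choose $H$ so that the second term of the bound on $(G+\bG)(R)$ in \eqref{eq:envelope} is at most $\rho^2/2$. Then choose $\delta\le\rho$ so that the first term is at most $\rho^2/2$. Now \eqref{eq:final} is at most $\eps$.

The list has at most $kHN_0^2+r^L$ tests. Since $L\le25\kappa$, this number and the required values of $H$ and $1/\delta$ are all at most $(MdnB/\eps)^{C\kappa}$. \qed

\section{Proof of Theorem~\ref{thm:slicing}}
\label{app:slicing}

Both claims are invariant under translation and scaling. Write $T=T_1$, and note that $e_t=e^{|t|^2/2}\,Te_t$. We also use the following identity. If $|f_1|,\dots,|f_j|\le1$, then
\begin{equation}
\label{eq:split}
\prod_{i=1}^jTf_i=T_{1/j}f\,,\qquad f(x)=\E\prod_{i=1}^jf_i(x+\xi_i)\,,
\end{equation}
where $(\xi_i)$ is a centered Gaussian with covariance $(I_j-\one\one\T/j)\otimes I_d$. Here $|f|\le1$. If each $f_i$ depends on a projection of dimension $D_i$, then $f$ depends on one of dimension at most $\sum_iD_i$.

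\subsection{Proof of (a)}

We use induction on $q$. If $q=0$, there is at most one atom, and both distances equal its absolute weight.

Let $q\ge1$ and $c_0=c(q-1,2)$. Scale so that $\sigma=1/3$. Take any $\delta\in(0,1)$ with $\delta\ge\mathrm{TV}^{qK}_{1/3}(\nu)$. If there is none, the claim is trivial. Let $\rho=\sqrt{2\log(1/\delta)}$, so that a standard normal exceeds $\rho$ with probability at most $\delta$. Fix an atom and move it to the origin. In view of Lemma~\ref{lem:radial}, we want to bound $\nu(e^{-b|\mu|^2})$ for $b=3\bar\kappa/4$.

Call an atom $\mu_j$ \emph{far} if $|\mu_j|\ge7\rho$. For each far atom, define the parallel half-spaces
\[
U_j(l)=\{x:x\T\mu_j/|\mu_j|\ge l\rho\}\,.
\]
Then $T\one_{U_j(l)}\ge1-\delta$ on $U_j(l+1)$, and $T\one_{U_j(l)}\le\delta$ outside $U_j(l-1)$.

\paragraph{Crowded half-spaces.}
Start with the set of all atoms. While some $U_j(3)$ contains more than $K^{q-1}$ remaining atoms, select $j$ and remove those atoms from the set. Since $N\le K^q$, we select at most $K-1$ indices. Let $g=T\one_E$, where $E$ is the complement of the union of the selected $U_j(2)$. Then $g\le\delta$ at every removed atom, and $g(\mu)\ge1-N\delta$ when $|\mu|<\rho$.

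\paragraph{Sparse half-spaces.}
For every far atom, define the measure $\nu^{(j)}=g\,(T\one_{U_j(4)})\,\nu$. Its two multipliers involve at most $K$ directions. So \eqref{eq:split} with three factors gives
\[
\mathrm{TV}^{(q-1)K}_1(\nu^{(j)})\le\delta\,.
\]
Apart from total absolute mass at most $\delta$, the measure $\nu^{(j)}$ is supported on the remaining atoms in $U_j(3)$. There are at most $K^{q-1}$ of them. Applying the induction hypothesis to its restriction to these atoms, we get
\begin{equation}
\label{eq:child}
\mathrm{TV}_{1/2}(\nu^{(j)})\le2N(2\delta)^{c_0}+\delta\le5N\delta^{c_0}\,.
\end{equation}

\paragraph{Removing all far atoms.}
Write the union of $U_j(6)$ over all far atoms as a disjoint union of sets $E_j\subseteq U_j(6)$, and let $h=1-\sum_jT\one_{E_j}$. Then $0\le h\le1$. Moreover, $h\le\delta$ at every far atom, and $h(\mu)\ge1-N\delta$ when $|\mu|<\rho$.

Everywhere, $T\one_{E_j}\,(1-T\one_{U_j(4)})\le\delta$. This is because the second factor is at most $\delta$ on $U_j(5)$, and the first is at most $\delta$ outside it. Therefore
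\[
|\nu(ghe_t)|\le|\nu(ge_t)|+\sum_j\big|\nu^{(j)}(e_t\,T\one_{E_j})\big|+N\delta\,.
\]
By \eqref{eq:split}, the first term is at most $e^{|t|^2/2}\delta$. The sets $E_j$ can depend on many directions, but \eqref{eq:child} has no restriction on dimension. So \eqref{eq:split} with two factors bounds each summand by $5e^{|t|^2/2}N\delta^{c_0}$. In total,
\[
|\nu(ghe_t)|\le7N^2\delta^{c_0}e^{|t|^2/2}\,.
\]

\paragraph{Local estimate.}
Let $\nu'$ be the restriction of $gh\nu$ to the atoms that are not far. Then $\|\nu'-gh\nu\|_1\le\delta$, and
\[
|\nu'(e_t)|\le8N^2\delta^{c_0/2}\qquad\text{for }|t|\le t_0=\sqrt{c_0\log(1/\delta)}\,.
\]
Apply Lemma~\ref{lem:waves} to $\nu'$ with $R=7\rho$. The ratio $t_0/R$ does not depend on $\delta$, so $\omega>0$ depends only on $q$ and $\bar\kappa$. By considering $|\mu|<\rho$ and $|\mu|\ge\rho$ separately, we also have $(1-gh)e^{-b|\mu|^2}\le2N\delta+\delta^{2b}$. Hence
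\[
\big|\nu\big(e^{-b|\mu|^2}\big)\big|\le N\big(8N^2\delta^{c_0/2}\big)^{\omega/2}+\delta+2N\delta+\delta^{2b}\le8N^2\delta^{c_0\omega/4}\,.
\]

This holds with any atom as the origin. Lemma~\ref{lem:radial} gives $\mathrm{TV}_{\sigma/\bar\kappa}(\nu)^2\le8N^3\delta^{c_0\omega/4}$. Since $\mathrm{TV}_{\sigma/\bar\kappa}(\nu)\le1$, its cube satisfies the same bound. This proves (a) with $c=c_0\omega/12$.

\subsection{Proof of (b)}

Scale so that $\sigma=1$, and take any positive $\delta\ge\mathrm{TV}^1_1(\nu)$. Then $|\nu(e_t)|\le\delta e^{|t|^2/2}$ for all $t$. Move an atom to the origin and work in the span of the atoms, which has dimension at most $N$. Say that $(b,\ell)$ \emph{holds} if
\[
\big|\nu\big(e^{-b|\mu|^2}e_t\big)\big|\le e^{-\ell}\qquad\text{for all }|t|^2\le\ell\,.
\]

Let $b_0=1/(98N)$. Since $e^{-b_0|\mu|^2}=\E\,e_{\sqrt{2b_0}Z}(\mu)$,
\[
\big|\nu\big(e^{-b_0|\mu|^2}e_t\big)\big|\le\delta e^{|t|^2}\,\E e^{2b_0|Z|^2}\le\delta e^{|t|^2}(1-4b_0)^{-N/2}\le2\delta e^{|t|^2}\,.
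\]
So $(b_0,\ell_0)$ holds for $\ell_0=\frac12\log\frac1{2\delta}$.

We claim that if $(b,\ell)$ holds and $\ell\ge12\log(3N)$, then $(b+\sqrt b/7,\ \ell/4)$ holds. Fix $t$ with $|t|^2\le\ell/4$, and restrict the measure $e^{-b|\mu|^2}e_t\nu$ to the ball of radius $R=\sqrt{\ell/b}$. This discards total absolute mass at most $e^{-\ell}$. The Fourier transform of the restriction is therefore at most $2e^{-\ell}$ in modulus on the ball of radius $t_0=\sqrt\ell/2$. Apply Lemma~\ref{lem:waves} with $\sqrt b/7$ in place of $b$. Since $\omega=\frac2\pi\arctan\frac74\ge\frac23$,
\[
\big|\nu\big(e^{-(b+\sqrt b/7)|\mu|^2}e_t\big)\big|\le N(2e^{-\ell})^{1/3}+e^{-\ell}\le3Ne^{-\ell/3}\le e^{-\ell/4}\,.
\]
This proves the claim.

Let $b_{j+1}=b_j+\sqrt{b_j}/7$. Then $49b_{j+1}\ge\sqrt{49b_j}$, so $49b_j\ge1/2$ after $\lceil\log_2\log_2(2N)\rceil$ iterations. Each later iteration increases $b_j$ by at least $1/70$. Hence $b_j\ge\bar\kappa/4$ for some $j$ with $4^j\le C(\bar\kappa)\log^2(2N)$.

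If $\ell_0/4^j\ge12\log(3N)$, then $(b_j,\ell_0/4^j)$ holds with any atom as the origin. Since $\mathrm{TV}_\sigma$ is nonincreasing in $\sigma$, Lemma~\ref{lem:radial} gives $\mathrm{TV}_{1/\bar\kappa}(\nu)^2\le Ne^{-\ell_0/4^j}$, which implies (b). Otherwise $\log(1/\delta)\le C(\bar\kappa)\log^3(2N)$, and the right-hand side of (b) is at least $1$ for small enough $c(\bar\kappa)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

In this proof, constants can depend on $M$, and $m$ is the number of tasks.

\subsection{Construction}

For a unit vector $v$, let $\pi_v$ be the two-round policy that plays $v$, observes $Y$, and then plays $\mathrm{sign}(Y)v$. Let $\psi(x)$ be its expected total reward when $v\T\theta\sim\cN(x,1/2)$. The function $\psi$ is continuous, and $\psi(x)-2\max\{x,0\}\to0$ as $|x|\to\infty$. So on some bounded interval, it is not a polynomial of degree at most $M-2$.

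Let $\gamma_0=\cN(0,1/2)$. On that interval, take the residual of $\psi$ after projecting it in $L^2(\gamma_0)$ on these polynomials. Rescaling the residual and extending it by zero gives a function $\chi$ with
\[
|\chi|\le1\,,\qquad\gamma_0(\chi\psi)>0\,,\qquad\gamma_0(\chi x^j)=0\quad\text{for }0\le j\le M-2\,.
\]
By the Richter--Tchakaloff theorem \citep{bayer06}, the expectations of $M-1$ integrable functions under any probability measure are matched by a probability measure with at most $M$ atoms. Apply this to $(1\pm\chi)\gamma_0$ and the functions $x,\dots,x^{M-2},\psi$. We obtain distributions $G^\pm$ with at most $M$ atoms, which match the first $M-2$ moments of $\gamma_0$ and satisfy
\[
G^+(\psi)>\gamma_0(\psi)>G^-(\psi)\,.
\]
Let $B\ge1$ bound their atoms. Let $G_v^\pm$ be the law of $xv$ for $x\sim G^\pm$.

Draw $v$ uniformly from the unit sphere. The length $\alpha$ of its projection on a fixed $n$-dimensional subspace satisfies
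\begin{equation}
\label{eq:sphere}
\E\alpha^{2(M-1)}=\prod_{j=0}^{M-2}\frac{n+2j}{d+2j}\le C(n/d)^{M-1}\,.
\end{equation}

\subsection{Unknown Covariance}

Let $P_0=\cN(0,I)$. Let $P_v$ be the prior with hyper-parameter $G_v^+$ and covariance $\Sigma_0=I-vv\T/2$. Then $dP_v/dP_0=f(v\T\theta)$ for a bounded function $f$. By moment matching, the expansion of $f-1$ in orthonormal Hermite polynomials has coefficients $f_j=0$ for $j\le M-2$.

We first bound the information in one task. We only strengthen the agent by letting it choose orthonormal vectors $a_1,\dots,a_n$ adaptively and observe $Z_i=a_i\T\theta$ without noise. Under $P_0$, the $Z_i$ are independent standard normals. The likelihood ratio of the trajectory is
\[
\Lambda_v=\E_{Z'}f\Big(\sum_iZ_i\,a_i\T v+\sqrt{1-\alpha^2}\,Z'\Big)\,,\qquad\alpha^2=\sum_i(a_i\T v)^2\,,
\]
where $Z'$ is an independent standard normal.

Let the trajectory be drawn under $P_0$, independently of $v$. By rotation invariance, the vector $(a_i\T v)_i$ is independent of $(Z_i)_i$, and it is distributed as the first $n$ coordinates of $v$. The Gaussian average above multiplies the $j$-th Hermite coefficient by $\alpha^j$. So \eqref{eq:sphere} gives
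\begin{equation}
\label{eq:chi}
\E(\Lambda_v-1)^2=\E\sum_{j\ge M-1}f_j^2\alpha^{2j}\le C(n/d)^{M-1}\,.
\end{equation}
This holds for every policy. Now replace the tasks one at a time, starting from the last. The $L^1$ distance between the laws of all $m$ tasks under $P_0$ and $P_v$, averaged over $v$, is then at most $Cm(n/d)^{(M-1)/2}$.

Let $V_0(\pi)$ and $V_v(\pi)$ be the expected total rewards of a two-round policy $\pi$ under the two priors. Under $P_0$, a first action $a$ followed by the best second action earns $\sqrt{2/\pi}\,|a|/\sqrt{1+|a|^2}$. So every $\pi_v$ is optimal under $P_0$, and the optimal value is $\gamma_0(\psi)$. Choose $\eps>0$ such that
\[
V_v(\pi_v)=G^+(\psi)\ge\gamma_0(\psi)+2\eps\,.
\]
Then any $\eps$-optimal policy $\pi$ for $P_v$ satisfies $V_v(\pi)-V_0(\pi)\ge\eps$.

Fix $\pi$, and apply \eqref{eq:chi} with $n=2$. The sum of the two mean rewards is a function of the noiseless trajectory and has $L^2$ norm at most $2\sqrt2$ under $P_0$. By the Cauchy--Schwarz inequality,
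\[
\E_v|V_v(\pi)-V_0(\pi)|\le Cd^{-(M-1)/2}\,.
\]
By Markov's inequality, a policy learned from $P_0$ is therefore $\eps$-optimal for $P_v$ with probability at most $Cd^{-(M-1)/2}$. Hence the success probability under $P_v$, averaged over $v$, is at most $C(m+1)(n/d)^{(M-1)/2}$. This proves (a).

\subsection{Non-Adaptive Actions}

Let $\Sigma_0=I$ and compare $G_v^+$ with $G_v^-$. Since $G^+\ne G^-$, the two task priors are at a positive $L^1$ distance that depends only on $M$. Decrease $\eps$ until this distance exceeds $2\eps$.

Condition on the actions. A task reveals at most the projection of $\theta$ on a fixed $n$-dimensional subspace. Let $\alpha$ be the length of the projection of $v$ on it. By the Hermite expansion of the two densities relative to the standard Gaussian, their $L^1$ distance is at most
\[
\Big(\sum_{j\ge M-1}\frac{\alpha^{2j}}{j!}\big(G^+(x^j)-G^-(x^j)\big)^2\Big)^{1/2}\le C\alpha^{M-1}\,.
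\]
Sum over the tasks, and average over the actions and $v$ using \eqref{eq:sphere}. For some $v$, the two laws of all observations are within $Cm(n/d)^{(M-1)/2}$ in $L^1$. An estimator that succeeds with probability $2/3$ under both requires this distance to be at least $2/3$. This proves (b). \qed

\end{document}
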